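\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\qlb}{\mathbf{qlb}}
\newcommand{\xr}{\mathbf{x}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}

\title{A Short Proof of the Guarantees for\\ Third Order Quasi Branch and Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm qBnB(3) minimizes a smooth function over a cube, using Newton iterations to bound the function on sub-cubes. Dym, who introduced it, proved that its bounds are valid, have third order convergence, and are eventually exact for non-degenerate problems. We give a shorter, self-contained proof of this theorem, for the same algorithm and with the same constants.

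The proof views the function minimized by qBnB(3) as an $\alpha$BB underestimator, which lies below the objective inside the ball circumscribing the sub-cube and above it outside. This sign change gives one chain of inequalities which both supplies a critical point and shows that the critical value is a valid bound. One induction then shows that the algorithm finds this point. No uniqueness argument is needed. The same proof shows that a weaker regularizer lowers the error bound from $3L_3r^3$ to $2L_3r^3$.
\end{abstract}

\section{Introduction}
Our subject is the certified global minimization of a smooth function on a cube in $\RR^d$. \emph{Branch and bound (BnB)} algorithms approach this task by subdividing the cube and removing the pieces whose lower bound exceeds a function value that has already been found. Dym and Kovalsky \cite{DK} observed that such a bound has to be correct only on pieces which contain a global minimizer. Algorithms which use this freedom are called \emph{quasi branch and bound (qBnB)} algorithms.

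For functions with Lipschitz Hessian, Dym \cite{Dym} proposed the algorithm qBnB(3). On each sub-cube it applies Newton's method to a regularized objective, and it discards the sub-cube if the iterates fail certain tests. The main theorem of that paper \cite[Theorem 1]{Dym} states that the resulting bounds are valid, of third order, and eventually exact. The only proof we know of is the original one, and most of its work is in \cite[Proposition 2]{Dym}.

Here we give a simpler proof. It keeps Dym's plan of measuring the Newton iterates against a minimizer of the regularized function, and shortens it in three ways.
\begin{enumerate}
\item The original proof makes one comparison to locate this minimizer and another to bound its value. We normalize the regularizer to vanish on the sphere circumscribing the sub-cube. Both facts are then contained in the single line \eqref{eq:chain}.
\item The original proof uses strict convexity to show that the minimizer is unique, and again to identify the limit of the iterates. Both steps are removed. Any minimizer will do, and positive definiteness is used only to invert the matrix in the Newton step.
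\item The original proof passes through the Hessian at the minimizer and estimates two remainders. We use the textbook identity for the Newton error (see \cite[Theorem 1.2.5]{Nes} or \cite[Theorem 5.3]{Bub}), which has one remainder and gives a bound three times smaller.
\end{enumerate}
These changes concern validity, which is the substantial part of the theorem. The other two claims follow from a short computation which is essentially the one in \cite{Dym}. We use no result from the literature beyond elementary calculus.

\textbf{Paper organization}
Section~\ref{sec:background} contains notation and related work, and Section~\ref{sec:quasi} recalls quasi-lower bounds. The algorithm, the theorem and the complete proof are in Section~\ref{sec:proof}, followed by remarks on the statement. Appendix~\ref{app} describes the output of qBnB(3) on cubes which need not contain a minimizer, and is not used in the proof.

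\section{Background}\label{sec:background}
\subsection{Problem definition and notation}
By a cube with center $a\in\RR^d$ we mean a set $\C=\prod_{i=1}^d[a_i-h_i,a_i+h_i]$. Its radius is $r=\|h\|$, which we assume is positive. Vectors carry the Euclidean norm and matrices the operator norm, and $\bar B_\rho(x)$ is the closed ball of radius $\rho$ around $x$.

Fix a cube $\C_0$, and let $\K$ be the set of its sub-cubes. We wish to find $f_*=\min_{\C_0}f$, and a \emph{minimizer of $f$} is a point of $\C_0$ where this value is attained. We write $H(x)$ for the Hessian of $f$ and $\lmin(x)$ for its smallest eigenvalue.

Throughout, we make the assumptions of \cite[Theorem 1]{Dym}: there is an open set $U_0\supseteq\C_0$ such that $f\in C^2(U_0)$ and
\begin{equation}\label{eq:assume}
f(x)\ge f_*,\qquad \|H(x)-H(y)\|\le L_3\|x-y\|,\qquad \forall x,y\in U_0 .
\end{equation}
The definition of the algorithm in \cite{Dym} divides by $L_3r$, so we take $L_3>0$. If $H$ is constant, any positive number can be used. Minimizing $v^TH(x)v\ge v^TH(y)v-L_3\|x-y\|$ over unit vectors $v$ gives
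\begin{equation}\label{eq:eig}
\lmin(x)\ge\lmin(y)-L_3\|x-y\|,\qquad\forall x,y\in U_0 .
\end{equation}
The problem is \emph{non-degenerate} if $f$ has finitely many minimizers and $\lmin>0$ at each of them.

\subsection{Branch and bound algorithms}
A bounding procedure has convergence order $p$ if its error on cubes of radius $r$ is $O(r^p)$. The order governs how many small cubes accumulate around a minimizer \cite{DuK}.

The $\alpha$BB algorithm \cite{MF,AMF} has order two. On a cube $\prod_i[l_i,u_i]$ with center $x_0$ and radius $r$, it minimizes
\begin{equation}\label{eq:abb}
f(x)+\alpha\sum_{i=1}^d(x_i-l_i)(x_i-u_i)=f(x)+\alpha\left(\|x-x_0\|^2-r^2\right),
\end{equation}
where $\alpha\ge0$ is large enough to make this function convex on the cube. There it underestimates $f$ by at most $\alpha r^2$. Each bound requires solving a convex program with box constraints.

Order three can be reached by adding a cubic correction to the quadratic Taylor polynomial. This is done on balls by Fowkes, Gould and Farmer \cite{FGF} and by Cartis, Fowkes and Gould \cite{CFG}, and on boxes in recent work of Kumar and Bajaj \cite{KB}. These bounds are different from the one studied here. Discarding a box on the basis of its Hessian, or of a Newton step, is classical in interval methods \cite{Han}.

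\section{Quasi BnB}\label{sec:quasi}
\begin{definition}[quasi-lower bound \cite{DK,Dym}]
A map $\qlb:\K\to[-\infty,\infty]$ is a valid quasi-lower bound rule if $\qlb(\C)\le f_*$ whenever $\C$ contains a minimizer of $f$.
\end{definition}
A qBnB algorithm computes $\qlb(\C)$ and a sample point $\xr(\C)$ for each cube it visits. The values $f(\xr(\C))$ are upper bounds for $f_*$, so a cube whose quasi-lower bound exceeds one of them contains no minimizer. We call $f(\xr(\C))-\qlb(\C)$ the \emph{gap} of $\C$, and we say that $\C$ is \emph{discarded} if $\qlb(\C)=+\infty$.

\section{A short analysis of qBnB(3)}\label{sec:proof}
Let $\C\in\K$ have center $x_0$ and radius $r$, and let $B=\bar B_r(x_0)$ be its circumscribed ball. Call $\C$ \emph{admissible} if $\bar B_{2r}(x_0)\subseteq U_0$. Since $\C_0$ is compact, all cubes of small enough radius are admissible. For an admissible cube define, on $U_0$,
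\begin{equation}\label{eq:q}
q(x)=f(x)+\frac{\bar\lambda}{2}\left(\|x-x_0\|^2-r^2\right),\qquad
\bar\lambda=\max\{0,\,5L_3r-\lmin(x_0)\}.
\end{equation}
This is the function \eqref{eq:abb} with $\alpha=\bar\lambda/2$. The idea of the proof is that
\begin{equation}\label{eq:sign}
q\le f\ \text{ on } B,\qquad q\ge f\ \text{ on } U_0\setminus B .
\end{equation}
Thus, if $\C$ contains a minimizer of $f$, the minimum of $q$ on $B$ is an unconstrained minimum, and Newton's method can be used to find it.

The Newton iterates, started at the center $x_0$, and their tolerances are
\[
x_{k+1}=x_k-\nabla^2q(x_k)^{-1}\nabla q(x_k),\qquad r_0=r,\qquad r_{k+1}=\frac{r_k^2}{2r}.
\]
Explicitly, $r_k=2^{1-2^k}r$. These are the sequences of \cite{Dym}, where the regularized function is $\hat f=q+\bar\lambda r^2/2$ and the factor $1/(2r)$ is written as $3L_3/(2m)$ with $m=3L_3r$.

\begin{proposition}\label{prop:newton}
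Let $\C$ be admissible, and let $z\in B$ satisfy $\nabla q(z)=0$. Then for all $k\ge0$ the iterate $x_k$ is defined and $\|x_k-z\|\le r_k$.
\end{proposition}
\begin{proof}
By \eqref{eq:eig} and \eqref{eq:q}, every $x\in\bar B_{2r}(x_0)$ satisfies
\begin{equation}\label{eq:pd}
\nabla^2q(x)=H(x)+\bar\lambda I\succeq\left(\lmin(x_0)-2L_3r+\bar\lambda\right)I\succeq3L_3r\,I .
\end{equation}
The claim holds for $k=0$. If it holds for $k$, then $x_k$ and $z$ lie in $\bar B_{2r}(x_0)$, so $x_{k+1}$ is defined. With $v=z-x_k$ we have
\[
\nabla^2q(x_k)(x_{k+1}-z)=\nabla q(z)-\nabla q(x_k)-\nabla^2q(x_k)v=\int_0^1\left[H(x_k+tv)-H(x_k)\right]v\,dt .
\]
Taking norms gives $3L_3r\|x_{k+1}-z\|\le\frac12L_3r_k^2=L_3r\,r_{k+1}$, which implies the claim for $k+1$.
\end{proof}

\paragraph{Algorithm}
The rules of qBnB(3) are as follows \cite[Section 5]{Dym}. A cube which is not admissible receives $\qlb(\C)=-\infty$. For an admissible cube the algorithm tests whether
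\begin{gather}
\lmin(x_0)\ge-L_3r,\tag{T1}\label{T1}\\
\|x_{k+1}-x_k\|\le r_k+r_{k+1}\quad\text{and}\quad\|x_k-x_0\|\le r_k+r_0,\qquad\forall k\ge0 .\tag{T2}\label{T2}
\end{gather}
An iterate which passes lies in $\bar B_{2r}(x_0)$, so the next one is defined by \eqref{eq:pd}. At the first failure the cube is discarded, with $\xr(\C)=x_0$. If no test fails, then $x_k$ converges to a point $\hat x\in B$ because $\sum_k r_k<\infty$, and the output is
\[
\xr(\C)=\hat x,\qquad\qlb(\C)=q(\hat x).
\]

\begin{theorem}[{Dym \cite[Theorem 1]{Dym}}]\label{thm}
Under the assumptions \eqref{eq:assume}, the rules of qBnB(3) have the following properties.
\begin{enumerate}
\item \textbf{Validity.} If $\C\in\K$ contains a minimizer of $f$, then $\qlb(\C)\le f_*$.
\item \textbf{Third order convergence.} Every admissible cube of radius $r$ satisfies
\[f(\xr(\C))-\qlb(\C)\le3L_3r^3 .\]
\item \textbf{Eventual exactness.} If the problem is non-degenerate, there is $\delta>0$ such that every $\C\in\K$ contained in the ball of radius $\delta$ around a minimizer of $f$ is either discarded or satisfies $f(\xr(\C))=\qlb(\C)$.
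\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Let $x_*\in\C$ be a minimizer of $f$. We may assume that $\C$ is admissible. Since $x_*$ minimizes $f$ on the open set $U_0$, we have $\lmin(x_*)\ge0$, and \eqref{eq:eig} gives \eqref{T1}. Let $z$ be any minimizer of $q$ on the compact set $B$. By \eqref{eq:sign} and \eqref{eq:assume},
\begin{equation}\label{eq:chain}
q(z)\le q(x_*)\le f_*\le q(y),\qquad\forall y\in U_0\setminus B .
\end{equation}
So $z$ minimizes $q$ on all of $U_0$, and $\nabla q(z)=0$. By Proposition~\ref{prop:newton}, $\|x_k-z\|\le r_k$ for all $k$. Hence \eqref{T2} holds by the triangle inequality, $\hat x=z$, and $\qlb(\C)=q(z)\le f_*$.

\item A discarded cube has gap $-\infty$. Any other admissible cube has gap
\begin{equation}\label{eq:gap}
f(\hat x)-q(\hat x)=\frac{\bar\lambda}{2}\left(r^2-\|\hat x-x_0\|^2\right).
\end{equation}
This is at most $3L_3r^3$, since \eqref{T1} gives $0\le\bar\lambda\le6L_3r$.

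\item Choose $\delta>0$ so that cubes of radius at most $\delta$ are admissible and $6L_3\delta\le\lmin(x_*)$ for every minimizer $x_*$ of $f$. If $\C\subseteq\bar B_\delta(x_*)$, then $r\le\delta$, and \eqref{eq:eig} gives $\lmin(x_0)\ge5L_3\delta\ge5L_3r$. So $\bar\lambda=0$, and unless $\C$ is discarded its gap is zero by \eqref{eq:gap}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Remarks on the statement}
\paragraph{Cubes with infinite bounds}
Theorem~\ref{thm} spells out two exceptions which are left implicit in the statement and proof in \cite{Dym}. Both are forced by the definition of the algorithm.

First, the second claim is worded there for all cubes. A cube which is not admissible has $\qlb(\C)=-\infty$, so no finite bound on its gap can hold. If $U_0=\RR^d$ there are no such cubes.

Second, eventual exactness is defined there as a zero gap on all cubes near a minimizer, whereas a discarded cube has gap $-\infty$. Discarded cubes can be arbitrarily close to a minimizer. For example, take $f(x)=x^2$, $\C_0=[-1,1]$, $U_0=\RR$, $L_3=1$ and $\C=[t,3t]$ with $0<t\le1/3$. Then $x_0=2t$, $r=t$, $\bar\lambda=0$ and $x_1=0$. So $|x_1-x_0|=2t>3t/2=r_0+r_1$, and \eqref{T2} fails. To obtain the equality without exception, one can record the value $f(x_0)$ in place of $+\infty$ for discarded cubes. Their gap is then zero, and the rule stays valid because, by the first claim, they contain no minimizer.

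\paragraph{The sample point}
The point $\hat x$ returned by qBnB(3) lies in $B$ but need not lie in $\C$. By \eqref{eq:assume}, $f(\hat x)$ is an upper bound for $f_*$ in either case.

\paragraph{A smaller constant}
The last line of the proof of Proposition~\ref{prop:newton} has a factor of three to spare. Suppose that $5L_3r$ is replaced by $3L_3r$ in \eqref{eq:q} and the tests are unchanged. The lower bound in \eqref{eq:pd} becomes $L_3r\,I$, which still gives $\|x_{k+1}-z\|\le r_{k+1}$, while \eqref{T1} now gives $\bar\lambda\le4L_3r$. The same proof therefore gives Theorem~\ref{thm} for this variant, with $2L_3r^3$ in place of $3L_3r^3$.

\section{Conclusions and future work}
The three guarantees of qBnB(3) follow from the sign change of the $\alpha$BB perturbation across the circumscribed sphere, together with one estimate for the Newton step. The assumption that $f\ge f_*$ on a neighborhood of $\C_0$ enters the proof only in \eqref{T1} and in \eqref{eq:chain}. These are the steps of the proof that would have to change in an extension to constrained problems, a question raised in \cite{Dym} which we do not address. We have also not tested whether the weaker regularizer improves running times.

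\appendix
\section{What qBnB(3) computes}\label{app}
Our proof of validity has one intermediate goal, which is to find a critical point of $q$ in $B$. The following converse shows that this is exactly what the test \eqref{T2} requires. It also shows that every finite value returned by qBnB(3) is a true lower bound.

\begin{proposition}
An admissible cube $\C$ satisfies \eqref{T2} if and only if $q$ has a critical point in $B$. If it also satisfies \eqref{T1}, then
\[
\qlb(\C)=\min_Bq\le\min_{\C}f .
\]
\end{proposition}
\begin{proof}
A critical point in $B$ gives \eqref{T2} by Proposition~\ref{prop:newton} and the triangle inequality. Conversely, \eqref{T2} implies that $x_k\to\hat x\in B$. Letting $k\to\infty$ in $\nabla q(x_k)=\nabla^2q(x_k)(x_k-x_{k+1})$ gives $\nabla q(\hat x)=0$. By \eqref{eq:pd}, $q$ is convex on $B$, so $q(\hat x)=\min_Bq$. The remaining inequality follows from \eqref{eq:sign} and $\C\subseteq B$.
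\end{proof}

\end{document}
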